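# THE CHOICE OF PARTITION IN THE GENERAL DUAL OF A NON-DIFFERENTIABLE PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

The general Mond-Weir dual of a programme with a square root term depends on a partition of the $m$ constraints. For feasible convex problems in $\mathbb R^n$, its value is shown to be independent of the partition when the data are real analytic. For smooth data, the partitions which can improve on all their refinements are determined for each $n$, and all real monotone functions of the partition occur as dual values if and only if $n>m$. For the second order dual, with affine constraints and a positive definite matrix under the root, the corresponding condition is $n\ge m$, and the smooth part of the objective may be taken analytic and strongly convex.

## 1. INTRODUCTION

Mond [6] began the duality theory of the problem

(P) $\qquad$ Minimise $\;f(x)+(x^TBx)^{1/2}\quad$ subject to $\;g(x)\ge 0$.

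Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice differentiable, $m,n\ge1$, and $B$ is symmetric and positive semi-definite. We call (P) *convex* if $f$ and all the $-g_i$ are convex.

Following Mond and Weir [7], Zhang and Mond [13] attached a dual to each partition $\pi$ of $M=\{1,\dots,m\}$ into a distinguished set $I_0$, possibly empty, and non-empty *blocks* $I_1,\dots,I_r$:

$$
\text{(GD)}\qquad
\begin{aligned}
\text{Maximise }\;& f(u)+u^TBw-\sum_{i\in I_0}y_ig_i(u)\\
\text{subject to }\;&\nabla f(u)+Bw-\nabla y^Tg(u)=0,\\
&\sum_{i\in I_\alpha}y_ig_i(u)\le0\quad(\alpha=1,\dots,r),\\
&w^TBw\le1,\quad y\ge0.
\end{aligned}
$$

Let $v(\pi)$ be its supremum, with $v(\pi)=-\infty$ if it is infeasible. The partition $\hat1$ with $I_0=M$ gives the Wolfe type dual (WD) of [6, 11]. The partition with the single block $M$ gives the dual (M-WD) of Chandra, Craven and Mond [2]. The partition $\hat0$ with $m$ singleton blocks gives the dual (M-WD1) of [13].

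Write $\sigma\le\pi$, and say that $\sigma$ *refines* $\pi$, if every block of $\pi$ is a union of blocks of $\sigma$. Put

$$
L(x)=f(x)+x^TBw-y^Tg(x),\qquad s_i=-y_ig_i(u),\qquad s(J)=\sum_{i\in J}s_i .
$$

The block constraints of (GD) read $s(I_\alpha)\ge0$, and its objective is $L(u)-s(M\setminus I_0)$. The following is then immediate.

**PROPOSITION 1.** *If $\sigma\le\pi$, a point feasible for $\sigma$ is feasible for $\pi$, with at least as large a value. Hence $v$ is monotone, and $v(\hat0)\le v(\pi)\le v(\hat1)$.*

For convex (P), Zhang and Mond proved that all these values equal $\inf(\mathrm P)$ if there is an optimal solution satisfying a constraint qualification. Boţ and Grad [1] compared Wolfe and Mond-Weir duals in a general perturbation framework and gave examples in which they differ. Giannessi and Mastroeni [4] related the two duals in the image space. Rockafellar [10] showed that feasible, faithfully convex programmes have no Lagrangian duality gap. That theorem does not settle the value of (GD), in which the Lagrangian must also attain its minimum. Yang and Zhang [12] revised the second order converse theorem of [13]. We know of no earlier description of the function $v$.

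Our question is whether the partition affects the bound, and if so, how. For feasible convex problems the answer depends on the regularity of the data and on the dimension.

- With faithfully convex data, in particular analytic data, all the duals have one value, even if it is below $\inf(\mathrm P)$ (Theorem 1).
- Otherwise a partition other than $\hat0$ can improve on all its refinements exactly when at least $m-n+2$ of its sets $I_0,\dots,I_r$ are non-empty (Theorems 2 and 3).
- For $n>m$, every real monotone function is $v$ for some $C^\infty$ problem (Theorem 4).

Theorem 5 shows that convexity cannot be weakened to invexity in Theorem 1, even for polynomials. Section 3 shows that Theorem 1 has no analogue for the second order dual of [13].

Let $W=\{w:w^TBw\le1\}$. The set $BW$ is compact and convex, and the generalised Schwarz inequality gives

$$(x^TBx)^{1/2}=\max_{w\in W}x^TBw. \tag{1}$$

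For a finite convex function $h$, the recession function $h^\infty(d)=\lim_{t\to\infty}[h(x+td)-h(x)]/t$ is independent of $x$ and lower semicontinuous. The function $h$ is non-increasing in the direction $d$ exactly when $h^\infty(d)\le0$, and is coercive exactly when $h^\infty(d)>0$ for all $d\ne0$ [9, Section 8]. We also use the minimax theorem for a continuous convex-concave function on a product of non-empty closed convex sets, one of which is bounded [9, Corollary 37.3.2].

## 2. FIRST ORDER DUALITY

For $S\subseteq M$ let $C_S=\{x:g_i(x)\ge0\ (i\in S)\}$, and let $\mu(S)$ be the infimum of the objective of (P) over $C_S$. Suppose that (P) is convex, that $(u,y,w)$ is feasible for some $\pi$, and that $y$ is supported in $S$. Then (1) gives

$$L(u)-s(M\setminus I_0)\le L(u)=\min L\le\mu(S). \tag{2}$$

We call a convex function *coercive modulo* a subspace $V$ if it is invariant under translation by $V$ and coercive on $V^\perp$. The first lemma uses the classical observation that minimisers of a penalty function are dual feasible [3].

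**LEMMA 1.** *Let (P) be convex and feasible, let $y\ge0$ have support $S$, and let $w\in W$. Suppose that $L$ is coercive modulo some subspace $V$. Then for each $w'\in W$ there is $x\in C_S$ with*

$$f(x)+x^TBw'\le v(\hat0).$$

*Consequently $\mu(S)\le v(\hat0)$.*

PROOF: The convex functions $f$ and $-y_ig_i$ $(i\in S)$ have a sum which is affine on every line parallel to $V$. So each is affine on these lines, with slope given by its recession function. Thus

$$f(x+z)=f(x)+\nabla f(0)^Tz,\qquad g_i(x+z)=g_i(x)+\nabla g_i(0)^Tz\qquad(z\in V,\ i\in S). \tag{3}$$

Put $\Phi(x)=f(x)+\max\{x^TBw,\,x^TBw'\}$ and

$$E=\{(a,b)\in\mathbb R^S\times\mathbb R:\ -g_i(x)\le a_i\ (i\in S)\text{ and }\Phi(x)\le b\text{ for some }x\}.$$

If $x$ witnesses $(a,b)\in E$, then

$$\min L\le L(x)\le b+\sum_{i\in S}y_ia_i. \tag{4}$$

We show that $E$ is closed. Let $(a^j,b^j)\to(a,b)$, with witnesses $\bar x^j+z^j$, where $\bar x^j\in V^\perp$ and $z^j\in V$. By (4) the $\bar x^j$ are bounded, and we may suppose that $\bar x^j\to\bar x$. By (3) the defining inequalities take the form $Az^j\le c^j$, where $A:V\to\mathbb R^{|S|+2}$ is a fixed linear map and $c^j$ tends to some $c$. The cone $AV+\mathbb R_+^{|S|+2}$ is polyhedral, hence closed. So $Az\le c$ for some $z\in V$, and $\bar x+z$ witnesses $(a,b)\in E$.

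For $j=1,2,\dots$, the function $b+\frac j2|a|^2$ has bounded sublevel sets on $E$, by (4). It therefore attains its minimum, at $(a^j,b^j)$ say. A witness $u^j$ minimises

$$\Phi(x)+\frac j2\sum_{i\in S}\max\{-g_i(x),0\}^2,$$

and $a_i^j=\max\{-g_i(u^j),0\}$, $b^j=\Phi(u^j)$. Set $y^j_i=ja_i^j$ on $S$ and $y_i^j=0$ elsewhere. The optimality condition gives $w^j$ on the segment from $w$ to $w'$ such that

$$\nabla f(u^j)+Bw^j-\sum_i y^j_i\nabla g_i(u^j)=0,\qquad f(u^j)+(u^j)^TBw^j=b^j.$$

Also $y_i^jg_i(u^j)\le0$ for every $i$. Hence $(u^j,y^j,w^j)$ is feasible for $\hat0$, and $b^j\le v(\hat0)$.

If $x_0$ is feasible for (P), then $b^j+\frac j2|a^j|^2\le\Phi(x_0)$. With (4), this shows that $a^j\to0$ and that $b^j$ is bounded. A limit point $b$ of $b^j$ satisfies $(0,b)\in E$ and $b\le v(\hat0)$, which proves the first assertion. The second follows from (1) and the minimax theorem on $C_S\times BW$. ∎

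A convex function is *faithfully convex* [10] if, whenever it is affine on a segment, it is affine on the whole line through that segment. Real analytic convex functions have this property.

**THEOREM 1.** (Equality of the Duals) *Let $f$ and the $-g_i$ be faithfully convex, and let (P) be feasible. If (WD) is infeasible, so is every (GD). Otherwise, let $S^*$ be the set of $i$ such that $y_i>0$ at some feasible point of (WD). Then*

$$v(\pi)=\mu(S^*)\quad\text{for every }\pi.$$

*Moreover, the set of pairs $(y,w)$ occurring in optimal solutions of (GD) does not depend on $\pi$.*

PROOF: The first statement follows from Proposition 1.

Let $(u,y,w)$ be feasible for (WD). If $L$ is constant on a segment, its convex summands are affine there, and so $L$ is constant on the whole line. The minimisers of $L$ therefore form an affine set $u+V$, and $L$ is coercive modulo $V$.

Take finitely many feasible points of (WD) whose supports cover $S^*$, with Lagrangians $L_k$ and subspaces $V_k$. The average of their pairs $(y,w)$ has support $S^*$, and its Lagrangian is the average of the $L_k$. This function is invariant under $V=\bigcap V_k$. On one of its sublevel sets each $L_k$ is bounded above. The projections of that set on the $V_k^\perp$ are then bounded, and so is its projection on $V^\perp=\sum V_k^\perp$. Lemma 1 now gives $v(\hat0)\ge\mu(S^*)$, while (2) gives $v(\hat1)\le\mu(S^*)$.

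Finally, let $(u,y,w)$ be optimal for some $\pi$, and let $S$ be the support of $y$. By (2), $\min L=v(\hat0)$. Lemma 1 with $w'=w$ gives $x\in C_S$ with $f(x)+x^TBw\le\min L$. Since $y_ig_i(x)\ge0$ for every $i$, it follows that $x$ minimises $L$ and that every $y_ig_i(x)=0$. Thus $(x,y,w)$ is feasible for every partition, with value $v(\hat0)$. ∎

If $S^*=M$, none of the duals has a gap, and no constraint qualification is needed. For $f=x_1^2$, $g=x_1-1-e^{x_2}$ and $B=0$, we have $S^*=\emptyset$, and all the duals have value $0$ although $\inf(\mathrm P)=1$. Feasibility of (P) cannot be omitted: $f=x^2$, $g=-1-x^2$, $B=0$ gives $v(\hat0)=0$ and $v(\hat1)=\infty$.

We now drop faithful convexity. Define the *excess* of $\pi$ by

$$\operatorname{ex}(\pi)=m-\#\{\alpha\ge0:I_\alpha\ne\emptyset\}.$$

For $S\subseteq M$, let $\pi|S$ be the refinement of $\pi$ in which each $i\notin S$ is detached as a singleton block. Then $\pi|\emptyset=\hat0$, and $\operatorname{ex}(\pi|S)$ equals $|S|$ minus the number of sets $I_0,\dots,I_r$ that meet $S$. A point feasible for $\pi$, with $y$ supported in $S$, is feasible for $\pi|S$ with the same value.

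The next lemma is a counting argument of Carathéodory type.

**LEMMA 2.** *Let the $g_i$ be concave and (P) feasible. Given $\pi$, $u$ and $y\ge0$, one can replace $y$ by a non-negative vector, without changing $\nabla y^Tg(u)$ or decreasing any of $s(I_0),\dots,s(I_r)$, so that its support $S$ is empty or satisfies*

$$\operatorname{ex}(\pi|S)<\dim\operatorname{span}\{\nabla g_i(u):i\in S\}. \tag{5}$$

PROOF: Take an admissible replacement $y$ with minimal support. Suppose that $S\ne\emptyset$ and that (5) fails. Counting equations, we find $\delta\ne0$, supported in $S$, such that $\nabla\delta^Tg(u)=0$ and $\sum_{i\in I_\alpha}\delta_ig_i(u)=0$ for all but at most one $\alpha\ge0$.

If $\delta^Tg(u)=0$, choose the sign of $\delta$ so that it has a negative component. Otherwise choose the sign so that $\delta^Tg(u)<0$. Again $\delta$ has a negative component, for otherwise the concave function $\delta^Tg$ would have a negative maximum at $u$, and (P) would be infeasible. In either case $y+t\delta$, with the largest $t$ that keeps it non-negative, is admissible and has smaller support. This is a contradiction. ∎

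**THEOREM 2.** (Reduction) *If (P) is convex and feasible, then for every $\pi$*

$$v(\pi)=\max\{v(\pi|S):\ S=\emptyset\ \text{ or }\ \operatorname{ex}(\pi|S)\le n-2\}.$$

PROOF: The inequality $\ge$ follows from Proposition 1. Let $(u,y,w)$ be feasible for $\pi$. We may suppose that $y$ is as in Lemma 2. If $S=\emptyset$, or if the span in (5) has dimension less than $n$, the point is feasible with the same value for one of the listed partitions.

Suppose, then, that the $\nabla g_i(u)$, $i\in S$, span $\mathbb R^n$. By (2), it is enough to prove that $\mu(S)\le v(\hat0)$.

Put $\Lambda(x)=L(u+x)-L(u)\ge0$, $D=\{d:\Lambda^\infty(d)=0\}$ and $V=D\cap(-D)$. The closed convex cone $D\cap V^\perp$ is pointed, so some $\xi\in V^\perp$ is positive on all its non-zero elements. Choose $\delta$, supported in $S$, with $\nabla\delta^Tg(u)=-\xi$. Let $L_\varepsilon$ be the Lagrangian of $(y+\varepsilon\delta,w)$, where $\varepsilon>0$ is so small that $y/2\le y+\varepsilon\delta\le2y$.

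The first order Taylor remainders of $f$ and of the $-g_i$ at $u$ are non-negative, and $\nabla L_\varepsilon(u)=\varepsilon\xi$. Hence

$$\tfrac12\Lambda(x)+\varepsilon\xi^Tx\le L_\varepsilon(u+x)-L_\varepsilon(u)\le2\Lambda(x)+\varepsilon\xi^Tx. \tag{6}$$

Both bounds vanish on $V$, so $L_\varepsilon$ is invariant under $V$.

On the compact set of unit vectors $d\in V^\perp$ with $\xi^Td\le0$, the function $\Lambda^\infty$ is positive and lower semicontinuous, hence bounded away from zero. For small $\varepsilon$, therefore, (6) gives $L_\varepsilon^\infty(d)>0$ for every unit vector $d\in V^\perp$. Thus $L_\varepsilon$ is coercive modulo $V$. Since $y+\varepsilon\delta$ has support $S$, Lemma 1 completes the proof. ∎

Three cases of Theorem 2 are worth recording.

- If $n=1$, all the duals have the same value.
- If $n=2$, then $v(\pi)$ is the largest of $v(\hat0)$ and the $v(\hat1|\{i\})$, $i\in I_0$. In particular (M-WD) and (M-WD1) have the same value.
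- For any $n$, the value of (WD) is reached with at most $n-1$ constraints in the objective and all the others in singleton blocks.

To show that Theorem 2 is sharp, we use one variable to confine the dual to a finite set. Write $x=(z,t)\in\mathbb R^{n-1}\times\mathbb R$, numbering the coordinates so that $B=0$ or $B_{nn}>0$.

**LEMMA 3.** *Let $F\in C^\infty(\mathbb R^{n-1})$ satisfy $\nabla^2F\succeq\gamma I$ with $\gamma>0$. Let $g$ be an affine function of $z$, and let $Z\subset\mathbb R^{n-1}$ be finite. There is a convex $f\in C^\infty(\mathbb R^n)$ such that $\inf(\mathrm P)=\inf\{F(z):g(z)\ge0\}$ and, for every $\pi$,*

$$v(\pi)=\sup\{F(z)+s(I_0):\ z\in Z,\ y\ge0,\ \nabla F(z)=\nabla y^Tg(z),\ s(I_\alpha)\ge0\ (\alpha\ge1)\}, \tag{7}$$

*where $s_i=-y_ig_i(z)$.*

PROOF: Choose $C^\infty$ functions as follows.

- $q(z)$ vanishes exactly on $Z$, and equals $1$ outside a compact set.
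- $a(t)$ is non-increasing, equals $2$ for $t\le-1$, and equals $e^{-t}$ for $t\ge0$.
- $b(t)$ vanishes for $t\ge1$, with $b''>0$ for $t<1$ and $b''\ge1$ for $t\le0$.

Put $f_0(z,t)=F(z)+\delta q(z)^2a(t)+b(t)$, with $\delta>0$. For $t\le0$ the Hessian of $q^2a$ is bounded, and that of $F+b$ is at least $\min\{\gamma,1\}I$. For $t\ge0$ the second derivative of $q^2a$ in the direction $(d,\tau)$ is

$$e^{-t}\big[(q\tau-2d^T\nabla q)^2-2(d^T\nabla q)^2+2q\,d^T\nabla^2q\,d\big]\ge-C|d|^2$$

for a constant $C$. So $f_0$ is convex for small $\delta$. Also $\partial_tf_0\le0$, with equality exactly when $z\in Z$ and $t\ge1$. At such points $f_0=F$ and $\nabla_zf_0=\nabla F$.

Let $w_0=e_n/B_{nn}^{1/2}$, or $w_0=0$ if $B=0$, and put $f=f_0-x^TBw_0$. The last component of the equation in (GD) is

$$\partial_tf_0(u)+e_n^TB(w-w_0)=0.$$

Both terms are non-positive, the second by (1), so both vanish. If $B\ne0$, this gives $w_0^TBw=1$ and hence $(w-w_0)^TB(w-w_0)\le0$. Thus $Bw=Bw_0$ in all cases, and (7) follows.

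The objective of (P) is $f_0(x)+(x^TBx)^{1/2}-x^TBw_0$, which is at least $F(z)$. It tends to $F(z)$ as $t\to\infty$. Indeed, for $B\neq0$, the quantity $x^TBx-(x^TBw_0)^2$ is independent of $t$, while $x^TBw_0\to\infty$. ∎

**THEOREM 3.** (Essential Partitions) *Fix $B$ and a partition $\sigma\ne\hat0$. There is a feasible convex problem (P) with $v(\sigma)>v(\tau)$ for every $\tau<\sigma$ if and only if $\operatorname{ex}(\sigma)\le n-2$. In that case $f$ may be taken $C^\infty$ and $g$ affine.*

PROOF: Necessity follows from Theorem 2.

For sufficiency, choose a *leader* in each non-empty set $I_0,\dots,I_r$ of $\sigma$. Let $J$ consist of the remaining $\operatorname{ex}(\sigma)$ indices. Name $\operatorname{ex}(\sigma)+1$ of the coordinates of $z$ as $z_0$ and $z_j$ $(j\in J)$. Let $c_i=1$ for the leaders of $I_1,\dots,I_r$, and $c_i=-1$ for all other $i$. Define

$$g_i=c_i(z_0-1)-z_i\ \ (i\in J),\qquad g_i=c_i(z_0-1)\ \ (i\notin J),\qquad F=|z|^2-|I_0|z_0-\sum_{j\in J}z_j .$$

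All the $g_i$ vanish when $z_0=1$ and $z_j=0$ $(j\in J)$, so the constraints are consistent. Apply Lemma 3 with $Z=\{0\}$. Then $s_i=c_iy_i$, and the equation in (7) reads

$$y_j=1\ \ (j\in J),\qquad s(M)=-|I_0|.$$

Give the leader of each block $I_\alpha$ the multiplier $|I_\alpha|-1$, and give all other indices the multiplier $1$. This is feasible for $\sigma$.

Conversely, let $y$ be feasible for some $\tau\le\sigma$. No block of $\sigma$ is split in $\tau$, since a part without the leader would have a negative sum. So $s(M\setminus I_0)\ge0$, and $s(I_0)\le-|I_0|$. This forces $s_i\le-1$ for all $i\in I_0$, so no block of $\tau$ lies in $I_0$. Hence $\tau=\sigma$, and $v(\tau)=-\infty$ for every $\tau<\sigma$. ∎

We turn to prescribing all the values at once. For $d\in\mathbb R^m$ write $d(J)=\sum_{i\in J}d_i$.

**LEMMA 4.** *There are $\kappa>0$ and distinct unit vectors $d^\sigma\in\mathbb R^m$ $(\sigma\ne\hat0)$, with $d^\sigma(M)\le0$, such that for every $\pi=(I_0,\dots,I_r)$:*

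(a) *if $\sigma\le\pi$, then $d^\sigma(I_\alpha)=0$ for $\alpha\ge1$;*

(b) *if $\sigma\not\le\pi$, $|d-d^\sigma|\le\kappa$, and $d(I_\alpha)\ge0$ for $\alpha\ge1$, then $d(M\setminus I_0)\ge\kappa$.*

PROOF: Let $T_\pi$ be the space of vectors whose sum over each block of $\pi$ is zero. Taking orthogonal complements shows that $T_\sigma\subseteq T_\pi$ exactly when $\sigma\le\pi$. For $\sigma\ne\hat0$ we have $T_\sigma\ne\{0\}$. Choose a unit vector $d^\sigma\in T_\sigma$ outside the finitely many proper subspaces $T_\sigma\cap T_\pi$, $\sigma\not\le\pi$, with its sign such that $d^\sigma(M)\le0$. Then (a) holds, and $d^\sigma$ determines $\sigma$.

If $\sigma\not\le\pi$, some block of $\pi$ has $d^\sigma(I_\alpha)\ne0$. For small $\kappa$ we have $|d(I_\alpha)|\ge\kappa$ whenever $|d-d^\sigma|\le\kappa$, which gives (b). ∎

From now on, vectors in $\mathbb R^m$ are completed by zeros when a larger space requires it.

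**THEOREM 4.** (Prescribed Values) *Let $n>m$ and fix $B$. Let $\phi$ be a real monotone function on the partitions, and let $c>\phi(\hat1)$. There are a convex $C^\infty$ function $f$ and an affine $g$ such that $\inf(\mathrm P)=c$ and $v(\pi)=\phi(\pi)$ for every $\pi$.*

*If $n\le m$, no feasible convex problem has a strictly increasing $v$.*

PROOF: If $n\le m$, Theorem 2 gives $v(\hat1)=v(\hat1|S)$ for some $S$ with $|S|\le n-1<m$. This proves the last statement.

Now let $n>m$, and put $\Sigma=\{\sigma:\phi(\sigma)>\phi(\hat0)\}$. Introduce an extra label $*$, with $d^*=0$ and $\phi(*)=c$. For small $\varepsilon>0$, large $R$ and $i\in M$, define

$$y_i^\sigma=1-\varepsilon d_i^\sigma,\quad z_i^\sigma=Rd_i^\sigma/y_i^\sigma\quad(\sigma\in\Sigma\cup\{*\}),\qquad y_i^{\hat0}=0,\quad z_i^{\hat0}=R.$$

For each of these labels put $\ell_\sigma(z)=\phi(\sigma)-(y^\sigma)^Tz$. We claim that, for distinct labels,

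$$\ell_\sigma(z^\sigma)-\ell_\tau(z^\sigma)=\phi(\sigma)-\phi(\tau)+(y^\tau-y^\sigma)^Tz^\sigma>0. \tag{8}$$

There are four cases.

- If $\sigma=*$, the expression equals $c-\phi(\tau)$.
- If $\sigma=\hat0$, its last term is $R\sum_i y_i^\tau$, which is large with $R$.
- If $\sigma\in\Sigma$ and $\tau=\hat0$, its last term is $-Rd^\sigma(M)\ge0$, and $\phi(\sigma)>\phi(\hat0)$.
- If $\sigma\in\Sigma$ and $\tau\ne\hat0$, its last term is $\varepsilon R\sum_i(d_i^\sigma-d_i^\tau)d_i^\sigma/y_i^\sigma$. The sum tends to $1-(d^\sigma)^Td^\tau>0$ as $\varepsilon\to0$.

So (8) holds if we first fix $\varepsilon$ small and then take $R$ large. We also require $R\kappa\ge\phi(\hat1)-\phi(\hat0)$.

For small $\gamma>0$, (8) shows that

$$\max_\sigma\big\{\ell_\sigma(z)+\tfrac\gamma2|z-z^\sigma|^2\big\}-\tfrac\gamma2|z|^2$$

is affine near each $z^\sigma$, where the maximum is attained by the term $\sigma$. It is convex, being a maximum of affine functions. Convolve it with an even smooth probability kernel of small support, and add $\frac\gamma2|z|^2$. The result $F$ satisfies $\nabla^2F\succeq\gamma I$ and

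$$F(z^\sigma)=\ell_\sigma(z^\sigma),\qquad\nabla F(z^\sigma)=-y^\sigma. \tag{9}$$

Apply Lemma 3 with $g_i=-z_i$ and $Z=\{z^\sigma:\sigma\in\Sigma\cup\{\hat0\}\}$. On the feasible set $F\ge\ell_*\ge c=F(0)$, so $\inf(\mathrm P)=c$.

At $z^\sigma$ the equation in (7) forces $y=y^\sigma$, and the objective is $\phi(\sigma)-s(M\setminus I_0)$. For $\sigma=\hat0$ we have $s=0$, which contributes $\phi(\hat0)$ to every dual. For $\sigma\in\Sigma$ we have $s=Rd^\sigma$. By Lemma 4 this point contributes $\phi(\sigma)$ when $\sigma\le\pi$. When $\sigma\not\le\pi$, it is infeasible or contributes at most $\phi(\sigma)-R\kappa\le\phi(\hat0)$. Since $\phi$ is monotone, $v(\pi)=\phi(\pi)$. ∎

We do not claim that Proposition 1 and Theorem 2 give all the relations among the values when $n\le m$.

The remaining constructions use the following observation. For a finite set $Z$, put $Q(z)=\prod_{z'\in Z}|z-z'|^2$.

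**LEMMA 5.** *Let $U$ be a closed set, and let $G$ be a polynomial of degree at most $l$. Suppose that, for some $C$, we have $G(z)\ge-C|z-z'|^2$ near each $z'\in Z\cap U$. Then $G+K(1+|z|^2)^lQ\ge0$ on $U$ for all large $K$.*

PROOF: The quotient $G/[(1+|z|^2)^lQ]$ is bounded below near the points of $Z\cap U$ by hypothesis. On the rest of $U$, both $|G|/(1+|z|^2)^l$ and $1/Q$ are bounded. ∎

**THEOREM 5.** (Invex Polynomials) *Let $n=m+2$ and $B=0$, and let $\phi$ be a real monotone function on the partitions. There is a feasible problem (P), with $f$ polynomial and $g$ linear, such that $v=\phi$ and, for a single function $\eta$,*

$$f(x)-f(u)\ge\eta(x,u)^T\nabla f(u),\qquad g_i(x)-g_i(u)=\eta(x,u)^T\nabla g_i(u)$$

*for all $x$, $u$ and $i$. In particular, the invexity hypotheses of [13, Theorem 1] hold for every partition.*

PROOF: Take $Z\subset\mathbb R^m$ and the $\ell_\sigma$ from the proof of Theorem 4. Let $G_0$ be a polynomial with the values and gradients (9) on $Z$. By (8) and Lemma 5, a polynomial $G=G_0+K(1+|z|^2)^lQ$ has the same values and gradients on $Z$ and satisfies $G\ge\ell_\sigma$ for every $z^\sigma\in Z$.

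For $t\in\mathbb R^2$ put $a(t)=(t_1^2t_2+t_1+1)^2+t_1^2$. This function has no stationary point. Indeed, $\partial_2a=0$ requires either $t_1=0$, when $\partial_1a=2$, or $t_1^2t_2+t_1+1=0$, when $\partial_1a=2t_1\ne0$.

Let $f(z,t)=G(z)+Q(z)a(t)$ and $g_i=-z_i$. The equation in (GD) forces $z\in Z$, and the last paragraph of the proof of Theorem 4 gives $v=\phi$.

For $x=(z,t)$ and $u=(z',t')$, take $\eta=(z-z',\theta)$. The identity for $g_i$ holds for any $\theta$. If $z'\notin Z$, then $\nabla_tf(u)\ne0$, and $\theta$ can be chosen to give equality for $f$. If $z'=z^\sigma$, take $\theta=0$; then

$$f(x)-f(u)\ge\ell_\sigma(z)-\ell_\sigma(z^\sigma)=\eta^T\nabla f(u).\qquad∎$$

## 3. SECOND ORDER DUALITY

Building on Mangasarian [5] and on Mond and Weir [8], Zhang and Mond [13] also attached to each partition the dual

$$
\text{(2GD)}\qquad
\begin{aligned}
\text{Maximise }\;& f(u)+u^TBw-\tfrac12p^T\nabla^2f(u)p+s(I_0)\\
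\text{subject to }\;&\nabla f(u)+Bw-\nabla y^Tg(u)+\big[\nabla^2f(u)-\nabla^2y^Tg(u)\big]p=0,\\
&s(I_\alpha)\ge0\quad(\alpha=1,\dots,r),\qquad w\in W,\quad y\ge0,
\end{aligned}
$$

where now $s_i=-y_i\big[g_i(u)-\frac12p^T\nabla^2g_i(u)p\big]$. Let $v_2(\pi)$ be its supremum. As in Proposition 1, $v_2$ is monotone. Taking $p=0$ shows that $v_2\ge v$.

In contrast with Theorem 1, the function $v_2$ can be arbitrary on analytic convex problems for which every first order dual is exact.

**THEOREM 6.** (Second Order Values) (i) *If $g$ is affine and (P) is feasible, then*

$$v_2(\pi)=\max\{v_2(\pi|S):\ S=\emptyset\ \text{ or }\ \operatorname{ex}(\pi|S)\le n-1\}.$$

*In particular, $v_2$ is not strictly increasing if $n<m$.*

(ii) *Let $n\ge m$, let $B$ be positive definite, and let $g_i(x)=-x_i$. For every real monotone function $\phi$ on the partitions there is a real analytic $f$, with $\frac12I\preceq\nabla^2f\preceq2I$, such that for every $\pi$*

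$$\min(\mathrm P)=v(\pi)=\phi(\hat0),\qquad v_2(\pi)=\phi(\pi).$$

PROOF: For (i), fix $u,w,p$ and apply Lemma 2, noting that $\nabla^2g_i=0$. When $n<m$ this gives $v_2(\hat1)=v_2(\hat1|S)$ for some $S$ with $|S|\le n<m$.

For (ii), we may suppose that $\phi(\hat0)=0$, so that $\phi\ge0$. Take $d^\sigma$ and $\kappa$ from Lemma 4. Let $U_\sigma$ be disjoint closed balls in $\mathbb R^n$, with centres $d^\sigma$ and a common radius at most $\kappa/2$.

Choose a polynomial $G_0$ with value $\phi(\sigma)$ and zero gradient at each $d^\sigma$. Apply Lemma 5, with $Z=\{d^\sigma\}$, to $\phi(\sigma)-G_0$ on $U_\sigma$, and to $-G_0$ on the closure of the complement of the balls. We obtain a polynomial $G=G_0-K(1+|x|^2)^lQ$ which is at most $\phi(\sigma)$ on $U_\sigma$ and non-positive outside the balls.

The function $|x|^4e^{2-2|x|^2}$ takes values in $[0,1]$ and equals $1$ on the unit sphere. So $\Psi(x)=|x|^4e^{2-2|x|^2}G(x)$ satisfies

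$$\Psi(d^\sigma)=\phi(\sigma),\qquad\Psi\le\phi(\sigma)\text{ on }U_\sigma,\qquad\Psi\le0\text{ outside }\textstyle\bigcup U_\sigma. \tag{10}$$

Since $\Psi$ is entire and vanishes to order at least four at the origin, the same is true of

$$h(x)=2\int_0^1(1-t)\,t^{-3}\,\Psi(tx)\,dt .$$

This integral multiplies the homogeneous part of degree $k$ by $2/[(k-1)(k-2)]$. Euler's identity therefore gives

$$h(x)-x^T\nabla h(x)+\tfrac12x^T\nabla^2h(x)\,x=\Psi(x). \tag{11}$$

Moreover $\|\nabla^2\Psi(x)\|\le C|x|^2e^{-|x|^2}$ for some $C$, whence

$$\|\nabla^2h(x)\|\le2C\int_0^1t|x|^2e^{-t^2|x|^2}\,dt\le C.$$

Put $\chi(x)=\nabla^2h(x)x-\nabla h(x)$. Fix $R$ so large that $C/R^2\le\frac12$ and $R^{-1}B^{-1}\chi(d^\sigma)\in W$ for every $\sigma\neq\hat0$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and $N>0$ to be chosen, define

$$f(x)=\tfrac12|x|^2-N\mathbf 1^Tx+h(x/R).$$

The Hessian of $f$ lies between $\frac12I$ and $2I$ and does not depend on $N$. Since $f(0)=0$ and $\nabla f(0)=-N\mathbf 1$, the origin solves (P). The point $(u,y,w)=(0,N\mathbf 1,0)$ is feasible for every (GD). Thus $\min(\mathrm P)=v(\pi)=0$ for every $\pi$, and $v_2(\hat0)\ge0$.

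In (2GD), write $H=\nabla^2f(u)$, $\xi=u/R$ and $\bar x=u+p$. Then $s_i=y_iu_i$, and the equality constraint becomes

$$y+Bw=N\mathbf 1+R^{-1}\chi(\xi)-H\bar x. \tag{12}$$

Substituting $y+Bw=-\nabla f(u)-Hp$ and using (11), we find that the objective equals

$$\Psi(\xi)-\tfrac12\bar x^TH\bar x-s(M\setminus I_0). \tag{13}$$

For $\pi\ne\hat0$, take

$$u=Rd^\pi,\qquad p=-u,\qquad y=N\mathbf 1,\qquad w=R^{-1}B^{-1}\chi(d^\pi).$$

Then (12) holds and $s=NRd^\pi$. By Lemma 4(a), (10) and (13), this point is feasible with value $\phi(\pi)$. Hence $v_2\ge\phi$.

Suppose now that a point feasible for $\pi$ has value greater than $\phi(\pi)$. The last two terms of (13) are non-positive. So, by (10), $\xi\in U_\sigma$ for some $\sigma$ with $\phi(\sigma)>\phi(\pi)$, and in particular $\sigma\not\le\pi$. Also $\frac12\bar x^TH\bar x\le\phi(\hat1)$.

Since $BW$ and the balls are bounded, (12) gives $|y-N\mathbf 1|\le C_1$, with $C_1$ independent of $N$ and of the point. The vector $s/(NR)$ has components $(y_i/N)\xi_i$, so it lies within $\kappa$ of $d^\sigma$ once $N$ is large. By Lemma 4(b), $s(M\setminus I_0)\ge NR\kappa$. The value (13) is then at most $\phi(\hat1)-NR\kappa$, which is negative for large $N$. This contradiction proves that $v_2\le\phi$. ∎

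As a special case, let $\mathcal D$ be any non-empty family of partitions that is closed under refinement. Take $\phi=0$ on $\mathcal D$ and $\phi=1$ elsewhere.

**COROLLARY 1.** *If $n\ge m$ and $B$ is positive definite, there is a problem (P), with $f$ analytic and strongly convex and $g$ linear, for which weak duality between (P) and (2GD) holds exactly when $\pi\in\mathcal D$.*

By monotonicity, the partitions for which weak duality holds always form a family closed under refinement. For the problem in Corollary 1, the second order invexity hypothesis of [13, Theorem 4] fails for every $\pi\notin\mathcal D$, although all the first order duals are exact.

## REFERENCES

[1] R.I. Boţ and S.-M. Grad, 'Wolfe duality and Mond-Weir duality via perturbations', *Nonlinear Anal.* **73** (2010), 374–384.

[2] S. Chandra, B.D. Craven and B. Mond, 'Generalized concavity and duality with a square root term', *Optimization* **16** (1985), 653–662.

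[3] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: sequential unconstrained minimization techniques* (Wiley, New York, 1968).

[4] F. Giannessi and G. Mastroeni, 'Separation of sets and Wolfe duality', *J. Global Optim.* **42** (2008), 401–412.

[5] O.L. Mangasarian, 'Second and higher-order duality in nonlinear programming', *J. Math. Anal. Appl.* **51** (1975), 607–620.

[6] B. Mond, 'A class of nondifferentiable mathematical programming problems', *J. Math. Anal. Appl.* **46** (1974), 169–174.

[7] B. Mond and T. Weir, 'Generalized concavity and duality', in *Generalized concavity in optimization and economics*, (S. Schaible and W.T. Ziemba, Editors) (Academic Press, New York, 1981), pp. 263–279.

[8] B. Mond and T. Weir, 'Generalized convexity and higher order duality', *J. Math. Sci.* **16–18** (1981–1983), 74–94.

[9] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

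[10] R.T. Rockafellar, 'Ordinary convex programs without a duality gap', *J. Optim. Theory Appl.* **7** (1971), 143–148.

[11] P. Wolfe, 'A duality theorem for nonlinear programming', *Quart. Appl. Math.* **19** (1961), 239–244.

[12] X.M. Yang and P. Zhang, 'On second-order converse duality for a nondifferentiable programming problem', *Bull. Austral. Math. Soc.* **72** (2005), 265–270.

[13] J. Zhang and B. Mond, 'Duality for a non-differentiable programming problem', *Bull. Austral. Math. Soc.* **55** (1997), 29–44.
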